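# Revisiting Norm Stability: The Tikhonov Tradeoff Forces an Equivalent Uniformly Convex Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Output perturbation needs a learning rule that is both accurate and stable. Wu et al. (2015) obtain one from Tikhonov regularization. In a Hilbert space it learns every convex-Lipschitz-bounded problem to error $\alpha$ with stability $O(1/(\alpha n))$, once $n\ge 8/\alpha^2$. We prove a converse that covers all learning rules, including randomized ones. If a Banach space has no equivalent uniformly convex norm, then for every small $\alpha$ some problem on its unit ball forces uniform stability $\tilde\Omega(1/(\alpha^{4/3}n))$.

Consequently, if all such problems in a space can be learned with error and uniform stability $O(n^{-\theta})$ for some $\theta>3/7$, then the space has a uniformly convex regularizer and the problems are *online* learnable. In one classical space, all linear problems are learnable at rate $n^{-1/2}$, while error and stability cannot both be below $\tilde\Omega(n^{-3/7})$ in the worst case. Finally, we show that on distribution functions, regularizing with a monotone operator gives a polynomially better tradeoff constant than the strong-convexity argument can.

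## 1 Introduction

Uniform stability is a standard route to generalization bounds [BE02, SSSS10], and its norm version sets the noise level of output perturbation. In both uses one wants a rule with small error that barely moves when a training item is replaced.

We start from the work of Wu, Fredrikson, Wu, Jha and Naughton [WFWJN15]. Following [SSSS09], they add a strongly convex regularizer to the empirical loss and apply an exchanging lemma. For 1-Lipschitz convex losses on the Euclidean unit ball, this gives error $\alpha$ and stability $\gamma$ with

$$n\gamma=O(1/\alpha).$$

We call this the *Tikhonov tradeoff*. It does not depend on the dimension, and taking $\gamma$ of order $\alpha$ gives the optimal rate $n^{-1/2}$.

Wu et al. remark that their approach should carry over to other normed spaces. They also recall that every learnable problem has a stable learner [SSSS10], and caution that this equivalence is only qualitative. Together these remarks raise a question. Is a curved regularizer just one convenient source of optimal stability, or does optimal stability require that one exist?

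There are reasons to expect the first answer. Subsampling stabilizes any learner without using geometry. Dagan and Feldman [DF20] obtain the Tikhonov tradeoff, up to logarithms, for every class of bounded VC dimension. This includes thresholds, which are not online learnable.

We show that for convex learning in a Banach space the second answer is right. A space is *superreflexive* if it has an equivalent uniformly convex norm. Our contributions are the following.

- In every space that is not superreflexive, and for every small $\alpha$, we construct a convex-Lipschitz-bounded problem on which every rule has $n\gamma=\tilde\Omega(\alpha^{-4/3})$. The bound holds for strongly-uniform-RO stability, and hence for norm stability.

- We deduce that a space in which stable rules achieve a rate $n^{-\theta}$ with $\theta>3/7$ is superreflexive, so its convex-Lipschitz-bounded problems are online learnable. Privacy is known to imply online learnability in classification [ALMM19]. Here a much weaker stability notion has the same consequence, provided it holds at a near-optimal rate.

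- We separate stability from uniform convergence for linear losses, and we bound the cost of privately evaluating a learned model on a single query.

- We extend the exchanging lemma to monotone operators. For distributions on $m$ ordered points, with the Kolmogorov–Smirnov norm, this gives $n\gamma=O(\sqrt{\log m}/\alpha)$. The strong-convexity argument gives no better than order $(\log m)/\alpha$.

The main theorem is not an equivalence. It yields a uniformly convex norm, which need not have a quadratic modulus, and we do not know whether the exponent $4/3$ is optimal.

Section 2 collects background. Section 3 presents the lower bound and Section 4 its applications. Section 5 treats monotone regularization. Sections 6 and 7 discuss related work and conclude. Proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Learning Theory

A learning problem $(\mathcal H,Z,\ell)$ has hypotheses $\mathcal H$, examples $Z$ and a loss $\ell(w,z)$. We write $L_{\mathcal D}$ for the true loss under a distribution $\mathcal D$, $L^*_{\mathcal D}$ for its infimum over $\mathcal H$, and $L_S$ for the empirical loss. A rule $A$ maps $S\in Z^n$ to a possibly random hypothesis. It has *error* $\alpha$ if

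$$\mathbb E_{S\sim\mathcal D^n,\,A}\,L_{\mathcal D}(A(S))\le L^*_{\mathcal D}+\alpha\quad\text{for every }\mathcal D.$$

**Definition 1 (Stability [SSSS10, WFWJN15]).** A rule has *strongly-uniform-RO stability* $\gamma$, or simply *stability* $\gamma$, if

$$|\mathbb E\,\ell(A(S),z)-\mathbb E\,\ell(A(S'),z)|\le\gamma$$

for all $z\in Z$ and all $S,S'$ that differ in one item. A deterministic rule has *norm stability* $\gamma$ if $\|A(S)-A(S')\|\le\gamma$ for all such $S,S'$.

For 1-Lipschitz losses, norm stability implies stability. A rule with stability $\gamma$ that always minimizes $L_S$ to within $\alpha$ has error $\alpha+\gamma$ [BE02].

### 2.2 Normed Spaces

Throughout, $X$ is a real Banach space with unit ball $B_X$. A space $E$ is *finitely representable* in $X$ if its finite-dimensional subspaces embed in $X$ with distortion arbitrarily close to 1. Type and cotype are meant in the Rademacher sense.

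**Fact 1 ([Enf72, Pis75, SST11]).** $X$ is superreflexive if and only if every space finitely representable in it is reflexive. In that case $X$ has an equivalent norm with modulus of convexity of some power type $s<\infty$. Mirror descent then has regret $O(n^{1-1/s})$ for convex 1-Lipschitz losses on $B_X$.

**Fact 2 ([Dvo61, MP76, Pis82]).** Let $X$ be infinite-dimensional, and let $q_X$ be the infimum of its cotypes. Then $\ell_2$ and $\ell_{q_X}$ are finitely representable in $X$. If $X$ has type greater than 1 and cotype $s$, then $X^*$ has type $s/(s-1)$.

**Fact 3 ([BS75, BS76]; see also [OR17]).** If $X$ is not superreflexive, then some space $E$ that is finitely representable in $X$ has a basis $(e_i)$ with two properties.

- *Spreading.* For all $n_1<n_2<\cdots$ we have $\|\sum a_ie_{n_i}\|=\|\sum a_ie_i\|$.
- *Merging.* Replacing consecutive coefficients $(a_j,a_{j+1})$ by $(a_j+a_{j+1},0)$ does not increase the norm.

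### 2.3 Graphs and Probability

A *cover* of a finite simple graph replaces each vertex $v$ by $\{v\}\times F$, for one finite nonempty set $F$, and each edge by a perfect matching. Covers may be disconnected. They preserve degrees and do not decrease girth. If the base graph has girth greater than $T$, then paths of length at most $T$ in a cover project to paths.

**Fact 4 ([ES63]).** For $r,g\ge3$ there is an $r$-regular graph of girth at least $g$ with at most $4r^g$ vertices.

**Fact 5 ([Mas90]).** The empirical distribution function of $r$ independent draws has uniform deviation above $t$ with probability at most $2e^{-2rt^2}$. Its expected uniform deviation is therefore at most $\sqrt{\pi/(2r)}$.

### 2.4 Our Setting

A *problem in $X$* has a closed convex $\mathcal H\subseteq B_X$, a finite $Z$, and losses that are convex and 1-Lipschitz in $w$. It is *linear* if $\mathcal H$ is a polytope and the losses are functionals of norm at most 1.

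In a Hilbert space, minimizing $L_S(w)+\alpha\|w\|^2/2$ has norm stability $4/(\alpha n)$ [WFWJN15]. Its error is at most $\alpha$ when $n\ge8/\alpha^2$.

## 3 Stability and Uniform Convexity

This section states the lower bound and the three ingredients of its proof.

**Thresholds in Every Non-Superreflexive Space.** Section 3.2 shows that such a space can represent the average of any number of signed thresholds, with no loss of scale.

**Thresholds that Detect Direction.** Section 3.3 attaches an average of thresholds to each edge of a locally tree-like graph. Together, the tests at a vertex correlate with every hypothesis within distance $T$ of it, with strength about $T^{-1/3}$.

**Data that Locate a Vertex.** Section 3.4 attaches a distribution to each vertex. Adjacent distributions differ by about $1/T$, yet an accurate learner must mostly choose hypotheses within distance $T$.

### 3.1 The Lower Bound

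**Theorem 1.** There are absolute constants $c,\alpha_0>0$ with the following property. Suppose $X$ is not superreflexive. Let $q\in[2,3]$ be such that $\ell_q$ is finitely representable in $X$; the choice $q=2$ is always allowed. Let $0<\alpha\le\alpha_0$.

Then there are a polytope $C\subseteq B_X$ and a problem $(B_X,Z,\ell)$ in $X$ whose restriction to $C$ is a linear problem, such that the following holds. For every closed convex $\mathcal H$ with $C\subseteq\mathcal H\subseteq B_X$, and every $n$, any rule for $(\mathcal H,Z,\ell)$ with error $\alpha$ and stability $\gamma$ satisfies

$$n\gamma\ \ge\ c\,\big(\alpha^q\ln(1/\alpha)\big)^{-2/3}.$$

The rule may be randomized, inefficient, and designed for this particular problem. The proof uses the full strength of Definition 1, so the theorem says nothing about on-average stability.

### 3.2 Parallel Thresholds

**Lemma 1.** Let $X$ and $q$ be as in Theorem 1, put $\kappa=1/32$, and let $N,k,m\ge1$. There are

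- points $x(a,b)\in B_X$, for $a\in B_{\ell_q^N}$ and $b\in[m]^k$, and
- functionals $f_z,\,g_{\sigma,s}\in B_{X^*}$, for $z\in[N]$, $\sigma\in\{\pm1\}^k$ and $s\in[m]^k$,

such that $g_{-\sigma,s}=-g_{\sigma,s}$ and

$$f_z(x(a,b))=\kappa a_z,\qquad g_{\sigma,s}(x(a,b))=\frac{\kappa}{k}\sum_{j=1}^k\sigma^j\,\mathbf 1[b^j\le s^j].$$

Thus a hypothesis consists of an $\ell_q$ vector and a position on each of $k$ ordered lines. The constant $\kappa$ does not depend on $k$. This lets us use so many lines that no nearby hypothesis is atypical on most of them.

### 3.3 Ordering a Graph of Large Girth

Fix an even integer $M\ge4$ and put

$$T=M^3/4,\qquad r=(384M)^2,\qquad K=\lceil16T\ln r\rceil.$$

By Fact 4 there is an $r$-regular graph $\Gamma_0$ of girth greater than $T$ with at most $4r^{T+1}$ vertices.

We will give each vertex its own coordinate on a line, with an increasing change of coordinates along each edge. These changes need not be consistent around cycles. A dual form of Ramsey's theorem lets us repair this on a cover.

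**Lemma 2.** For all $t\ge1$ and $\eta>0$ there are an integer $m$ and a finite nonempty multiset $\Omega$ of strictly increasing $t$-tuples from $[m]$ with the following property. If $\pi$ is uniform in $\Omega$ and $I,J\subseteq[t]$ have equal size, then the laws of the subtuples $\pi_I$ and $\pi_J$ are within total variation $\eta$.

**Lemma 3 (Ordering Lemma).** For every $\eta>0$ there are a cover $\Gamma_1$ of $\Gamma_0$, integers $k$ and $m$, a vector $b_h\in[m]^k$ for each vertex $h$, and vectors

$$\sigma_{uu'}=-\sigma_{u'u}\in\{\pm1\}^k,\qquad s_{uu'}=s_{u'u}\in[m]^k$$

for adjacent $u,u'$, such that the following holds. Put

$$G(u,h)=\frac1{rk}\sum_{u'\sim u}\sum_{j=1}^k\sigma^j_{uu'}\,\mathbf 1[b_h^j\le s^j_{uu'}].$$

All but an $\eta$ fraction of the vertices $u$ are *good*, meaning that

$$G(u,h)\ge\frac5{64M}\ \text{ if }\operatorname{dist}(u,h)\le T,\qquad G(u,h)\ge-\frac1{64M}\ \text{ for all }h.$$

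The relation $T\approx M^3$ arises as follows. Each change of coordinates moves only a random stretch of constant length, inside an interval of length about $M$. A threshold placed in that stretch sees a given point cross it with probability about $1/M$. The point therefore moves once in about $M$ steps. It needs about $M^2$ moves to leave the interval.

### 3.4 From Vertices to Distributions

**Lemma 4.** Every cover $\Gamma_1$ of $\Gamma_0$ has a cover $\Gamma$ with maps $z_1,\dots,z_K$ on its vertices, with pairwise disjoint ranges, such that the following holds. Let $d_H(u,h)$ be the fraction of indices $i$ with $z_i(u)\ne z_i(h)$. Then:

1. $d_H(u,h)\ge1/2$ whenever $\operatorname{dist}(u,h)>T$, including when the distance is infinite.
2. The average of $d_H$ over the edges of $\Gamma$ is at most $4/T$.

The distribution at $u$ will be uniform on the records $z_1(u),\dots,z_K(u)$. Error of order $K^{-1/q}$ then confines the learner to hypotheses near $u$. By Lemma 3 and the antisymmetry of the tests, its output must change by about $1/M$ across an average edge. The data change by only about $1/M^3$, so $n\gamma\gtrsim M^2$.

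## 4 Applications

**Online Learnability.** The first consequence is the converse announced in the introduction.

**Corollary 1.** Suppose one of the following holds, with a constant $C_0$ that does not depend on the problem.

1. For some $p<4/3$ and every small $\alpha$, each problem on $B_X$ has a rule, on some number $n$ of examples, with error $\alpha$ and $n\gamma\le C_0\alpha^{-p}$.
2. For some $\theta>3/7$ and every large $n$, each problem on $B_X$ has a rule whose error and stability are at most $C_0n^{-\theta}$.

Then $X$ is superreflexive. In particular, convex 1-Lipschitz losses on $B_X$ are online learnable with regret $O(n^{1-1/s})$ for some $s<\infty$.

The Tikhonov tradeoff is the case $p=1$, and the optimal learning rate is the case $\theta=1/2$.

**Uniform Convergence.** If $X^*$ has type $s/(s-1)$, symmetrization shows that linear problems in $X$ have uniform convergence at rate $O(n^{-1/s})$. Every empirical risk minimizer then learns at that rate. The next result says that stability cannot match a fast rate of this kind without uniform convexity.

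**Corollary 2.** Suppose $X$ is not superreflexive, has type greater than 1, and has $q=q_X<3$. All linear problems in $X$ are learnable at rate $n^{-1/q+o(1)}$. Yet for every large $n$ there is a linear problem in $X$ on which every rule has

$$\max(\text{error},\ \text{stability})\ \ge\ c'\,n^{-3/(2q+3)}(\ln n)^{-2/(2q+3)},$$

where $c'>0$ is absolute. In the dual of James's nonreflexive space of type 2 [Jam78], the two rates are $O(n^{-1/2})$ and $\Omega(n^{-3/7}(\ln n)^{-2/7})$.

Since $3/(2q+3)<1/q$ for $q<3$, the gap is polynomial.

**Private Evaluation of a Model.** Theorem 1 bounds from below the global sensitivity to which output perturbation calibrates its noise. It also constrains mechanisms that answer only one query.

An *$\varepsilon$-private evaluator* for a rule $A$ receives $S$ and a functional $g\in B_{X^*}$. It returns a random number in $[-2,2]$ with mean $\mathbb E\,g(A(S))$. For each fixed $g$, this number must be $\varepsilon$-differentially private in $S$ [DMNS06].

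**Corollary 3.** Let $0<\varepsilon\le1$ and $0<\alpha\le\alpha_0$. In a Hilbert space, every problem has a rule with error $\alpha$ and an $\varepsilon$-private evaluator using

$$n=O\big(1/\alpha^2+1/(\alpha\varepsilon)\big)$$

examples. If $X$ is not superreflexive, some linear problem in $X$ requires

$$n=\Omega\Big(\frac1{\varepsilon\,\alpha^{4/3}\ln^{2/3}(1/\alpha)}\Big).$$

## 5 Stability Without a Convex Regularizer

One might hope to strengthen Theorem 1 by extracting, from any stable rule, a strongly convex regularizer with the same constant. For individual hypothesis classes this is false.

The reason is that the exchanging lemma of [SSSS09, WFWJN15] needs only the monotonicity of the regularizer's gradient. A monotone operator that is not a gradient works equally well. Regularizing with such operators is classical for variational inequalities [Bro66].

**Lemma 5 (Monotone Exchanging Lemma).** Let $\mathcal H$ be a compact convex subset of a finite-dimensional normed space. Let $\Phi$ be a continuous map from $\mathcal H$ to the dual space. Suppose that for some $s\ge2$ and $B>0$, and all $w,w'\in\mathcal H$,

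$$\langle\Phi(w)-\Phi(w'),w-w'\rangle\ge\|w-w'\|^s,\qquad\langle\Phi(w),w'-w\rangle\le B.$$

For convex 1-Lipschitz losses and any $\alpha>0$, there is a deterministic rule that minimizes $L_S$ to within $\alpha$ and has norm stability $(2B/(\alpha n))^{1/(s-1)}$.

Let $\Delta_m$ be the set of distributions on $[m]$, with the Kolmogorov–Smirnov norm $\|p\|=\max_t|\sum_{i\le t}p_i|$.

**Theorem 2.** For every closed convex $\mathcal H\subseteq\Delta_m$, all convex 1-Lipschitz losses, and every $\alpha>0$, there is a deterministic rule that minimizes $L_S$ to within $\alpha$ and has norm stability

$$\min\left\{\frac{4\sqrt{\ln(2m)}}{\alpha n},\ \sqrt{\frac6{\alpha n}}\right\}.$$

In contrast, every 1-strongly convex function on $\Delta_m$ has range at least $\lfloor\log_2m\rfloor/8$.

The strong-convexity argument gives a tradeoff constant proportional to the range of the regularizer. On $\Delta_m$, Theorem 2 improves that constant to its square root.

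The second bound in the minimum gives error and stability $O(n^{-1/3})$ for every $m$. This matches the exponent $q=3$ at which the gap in Corollary 2 closes.

## 6 Related Work

Stability through regularization goes back to [BE02, SSSS09], and Wu et al. [WFWJN15] used it to analyze output perturbation. Liu, Lugosi, Neu and Tao [LLNT17] study norm stability in Banach spaces. Vary, Martínez-Rubio and Rebeschini [VMR24] build stable algorithms from uniformly convex regularizers. These works assume curvature or smoothness of the geometry, whereas we derive curvature from the existence of stable rules. Lower bounds relating accuracy to stability in Euclidean problems appear in [CJY18, BGM23].

Srebro, Sridharan and Tewari [SST11] prove that mirror descent is nearly optimal for online convex learning in general geometries. Ross and Bagnell [RB11] derive regret bounds from stability for algorithms with additional structure, such as regularized empirical risk minimizers. We assume no structure on the rule. The result of [DF20] shows that the analogous implication fails for binary classification. Soloff, Barber and Willett [SBW24] prove that bagging is stable on average over the deleted item, a weaker notion that Theorem 1 does not address. Privacy for a single prediction was studied by Dwork and Feldman [DF18].

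The closest geometric statement is the recent theorem that nontrivial Markov type forces superreflexivity [OAI26]. That statement led us to look for reversible constructions inside non-superreflexive spaces. We do not use it and have not compared the proofs, and we claim no priority for combining Fact 3 with Ramsey's theorem.

Several other ingredients are borrowed. Lemma 2 is a finite form of the amenability of the order automorphisms of $\mathbb Q$ [Pes98]. The martingale behavior of symmetric random homeomorphisms of the line is studied in [DKNP13]. The cover in Lemma 4 is a version of the $\mathbb Z_2$-homology cover used in [AGŠ12].

## 7 Conclusion

If the Tikhonov tradeoff holds for all convex-Lipschitz-bounded problems in a Banach space, by any algorithms whatever, then the space has an equivalent uniformly convex norm. The same is true for any tradeoff with exponent below $4/3$.

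Two questions remain open. We do not know the largest exponent that still forces superreflexivity. We also do not know whether the Tikhonov tradeoff on a whole unit ball forces a norm with quadratic modulus of convexity.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

**An inequality in $E$.** Take $E$ from Fact 3. Put $d_j=e_{2j-1}-e_{2j}$. For $c\in\mathbb R^k$ let $|c|_E=\|\sum_jc_jd_j\|$, and let $\lambda=|(1,\dots,1)|_E>0$.

By merging, setting coordinates of $c$ to zero does not increase $|c|_E$. A cyclic shift of $c$ is the sum of two vectors, each obtained from $c$ by zeroing coordinates and translating. By spreading, it has norm at most $2|c|_E$. Averaging the $k$ cyclic shifts gives $\frac\lambda k|\sum_jc_j|\le2|c|_E$.

Apply this separately to the coordinates with $\sigma^j=1$ and those with $\sigma^j=-1$. We obtain

$$\frac\lambda k\Big|\sum_j\sigma^jc_j\Big|\le4|c|_E.\tag{1}$$

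**Thresholds in $E$.** Split the first $k(m+1)$ basis vectors into consecutive blocks $e_{j,1},\dots,e_{j,m+1}$. Let $Y$ consist of the vectors in their span whose coefficients sum to zero in each block.

For $y\in Y$ and $s\in[m]^k$, put $c_j(y)=\sum_{i\le s^j}y_{j,i}$. In each block, merge the positions up to $s^j$, and separately the remaining positions. Together with spreading, this shows $|c(y)|_E\le\|y\|$. By (1), the functional

$$g^0_{\sigma,s}(y)=\frac\lambda k\sum_j\sigma^jc_j(y)$$

has norm at most 4 on $Y$.

The vector $y(b)=\lambda^{-1}\sum_j(e_{j,b^j}-e_{j,m+1})$ has norm 1 by spreading, and

$$g^0_{\sigma,s}(y(b))=\frac1k\sum_j\sigma^j\mathbf 1[b^j\le s^j].$$

**Passing to $X$.** Choose a linear map $P:Y\to X$ with $\|y\|/2\le\|Py\|\le\|y\|$. Choose finitely many norm-one functionals whose maximum absolute value at each $x\in PY$ is at least $\|x\|/2$. Let $X'$ be their common kernel. For $x\in PY$ and $x'\in X'$ we then have

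$$\|x\|\le2\|x+x'\|,\qquad\|x'\|\le3\|x+x'\|.$$

There is a linear map $U:\ell_q^N\to X'$ with $\|a\|/2\le\|Ua\|\le\|a\|$. Indeed, if $X'$ has codimension $e$, embed $\ell_q^{N(e+1)}$ in $X$ with these bounds. Each of $N$ disjoint groups of $e+1$ coordinates supports a unit vector that is mapped into $X'$. These vectors span an isometric copy of $\ell_q^N$.

Put $x(a,b)=(Ua+Py(b))/2$. The functionals $Ua+Py\mapsto a_z$ and $Ua+Py\mapsto g^0_{\sigma,s}(y)$ have norms at most 6 and 16 respectively. Divide them by 16 and extend them to $X$ by Hahn–Banach, choosing opposite extensions for $\sigma$ and $-\sigma$. ∎

### A.2 Proof of Lemma 2

Let $\mathcal P$ be the set of pairs $(I,J)$ of nonempty subsets of $[t]$ of equal size. Consider the following zero-sum game. The minimizer chooses an increasing $t$-tuple $\pi$ from $[m]$. For each pair in $\mathcal P$, the maximizer chooses a $[0,1]$-valued function $F_{I,J}$ on increasing $|I|$-tuples. The payoff is

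$$\sum_{(I,J)\in\mathcal P}\big(F_{I,J}(\pi_I)-F_{I,J}(\pi_J)\big).$$

The maximizer's strategies form a compact convex set on which the payoff is linear. Against a random $\pi$, the maximum expected payoff is the sum of the total variation distances in the lemma.

Fix the functions, and color each tuple by rounding the value of $F_{I,J}$ down to a multiple of $\eta/(2|\mathcal P|)$. Apply the finite Ramsey theorem once for each pair. If $m$ is large enough in terms of $t$ and $\eta$, some $t$-element set is homogeneous for all these colorings. Choosing it as $\pi$ gives payoff at most $\eta/2$.

By the minimax theorem, some law of $\pi$ makes the sum of the distances at most $\eta/2$. A sufficiently close rational law gives the multiset $\Omega$. ∎

### A.3 Proof of Lemma 3

**Step 1: random moves.** Let $\phi:\mathbb R\to\mathbb R$ be the identity outside $[-1,2]$, linear on each of $[-1,0]$ and $[0,2]$, with $\phi(0)=1$. It is an increasing bijection. Both $\phi$ and $\phi^{-1}$ move points by at most 1, and

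$$\int(\phi(y)-y)\,dy=\tfrac32=-\int(\phi^{-1}(y)-y)\,dy.\tag{2}$$

A *move* is a pair $(\xi,\sigma)$ of independent variables, with $\xi$ uniform in $[-2M,2M]$ and $\sigma$ uniform in $\{\pm1\}$. Its map and its threshold are

$$y\mapsto\xi+\phi^{-\sigma}(y-\xi),\qquad\tau=\xi+\frac{1+\sigma}2.$$

The *reverse* move $(\xi,-\sigma)$ has the same law and the inverse map. Its threshold is the image of $\tau$ under the original map.

For every real $y$,

$$\mathbb E\big[\sigma\mathbf 1[y\le\tau]\big]=\tfrac12\Pr[y-1\le\xi<y].\tag{3}$$

This quantity is nonnegative, and it equals $1/(8M)$ when $|y|\le M$.

Start at $Y_0=0$ and apply independent moves to obtain $Y_1,Y_2,\dots$. If $|Y_i|\le M$, the range of $Y_i-\xi$ contains $[-1,2]$. By (2), the next increment then has mean zero, and its second moment is at most $3/(4M)$.

Stop the process when it first leaves $[-M,M]$. The stopped process is a martingale with second moment at most $3T/(4M)$ at time $T$. Chebyshev's inequality gives

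$$\Pr\Big[\max_{i\le T}|Y_i|>M\Big]\le\frac{3T}{4M^3}=\frac3{16}.\tag{4}$$

**Step 2: one line.** Orient $\Gamma_0$ arbitrarily. Give each edge an independent move, and give the opposite direction the reverse move. Write $\phi_{vv'}$, $\sigma_{vv'}$ and $\tau_{vv'}$ for the resulting data, and put

$$V_v(y)=\frac1r\sum_{v'\sim v}\sigma_{vv'}\mathbf 1[y\le\tau_{vv'}].$$

The $r$ moves leaving $v$ are independent and identically distributed. Separating the two signs writes $V_v$ as a difference of two empirical tail functions, in each of which a threshold of the other sign counts as $-\infty$. By Fact 5,

$$\mathbb E\sup_y|V_v(y)-\mathbb EV_v(y)|\le\frac3{\sqrt r}=\frac1{128M}.\tag{5}$$

For a path $\rho$ of length at most $T$ ending at $v$, let $y(\rho)$ be the image of 0 under the successive maps along $\rho$. Length zero is allowed. The moves along $\rho$ are independent, so (3)–(5) give

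$$\mathbb E\,V_v(y(\rho))\ge\frac{13}{16}\cdot\frac1{8M}-\frac1{128M}=\frac6{64M},\qquad\mathbb E\inf_yV_v(y)\ge-\frac1{128M}.$$

Because (5) is uniform in $y$, no independence between $V_v$ and $y(\rho)$ is needed.

**Step 3: many lines.** There are finitely many vertices and paths. By the law of large numbers, we can fix $k$ realizations, indexed by a superscript $j$, such that for all $v$ and all paths $\rho$ as above,

$$\frac1k\sum_jV_v^j(y^j(\rho))\ge\frac5{64M},\qquad\frac1k\sum_j\inf_yV_v^j(y)\ge-\frac1{64M}.\tag{6}$$

**Step 4: the cover.** Let $P_v^j\subset\mathbb R$ consist of the thresholds $\tau^j_{vv'}$ and the points $y^j(\rho)$ for paths of length at most $T$ ending at $v$. This set is finite and contains 0.

Apply Lemma 2 with $t=\max_{v,j}|P_v^j|$ and tolerance $\eta'=\eta/(kr^{T+2})$. Each $\pi\in\Omega$ defines an increasing map $P_v^j\to[m]$, which sends the $i$th smallest point to $\pi_i$.

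For an oriented edge $vv'$ and a line $j$, put

$$Q=P_v^j\cap(\phi^j_{vv'})^{-1}(P_{v'}^j).$$

Call a pair of tuples $(\pi,\pi')$ *consistent* if $\pi(y)=\pi'(\phi^j_{vv'}(y))$ for all $y\in Q$. This condition is unchanged if the edge is reversed.

Since $\phi^j_{vv'}$ is increasing, consistency says that $\pi_I=\pi'_J$ for two fixed index sets of equal size. By Lemma 2, there is a perfect matching between two copies of $\Omega$ in which all but an $\eta'$ fraction of the pairs are consistent.

Let $\Gamma_1$ be the cover with fiber $\Omega^k$ that uses the product of these $k$ matchings over each edge. A vertex $u$ above $v$ carries increasing maps $\pi^j_u:P_v^j\to[m]$.

Put $b_u^j=\pi_u^j(0)$. If $uu'$ lies above an edge oriented from $v$ to $v'$, put

$$\sigma^j_{uu'}=-\sigma^j_{u'u}=\sigma^j_{vv'},\qquad s^j_{uu'}=s^j_{u'u}=\pi_u^j(\tau^j_{vv'}).$$

If the edge is consistent on line $j$, this threshold also equals $\pi^j_{u'}(\tau^j_{v'v})$.

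**Step 5: good vertices.** At most a $k\eta'$ fraction of the edges are inconsistent on some line. A ball of radius $T$ has at most $r^{T+1}$ vertices. Hence at most a $k\eta'r^{T+2}=\eta$ fraction of the vertices are within distance $T$ of an endpoint of such an edge. Let $u$, above $v$, be any other vertex.

Suppose $\operatorname{dist}(u,h)\le T$. A shortest path from $h$ to $u$ projects to a path $\rho$ ending at $v$. At each vertex along $\rho$, the current image of 0 belongs to that vertex's set $P^j$. Consistency along the successive edges therefore gives $b_h^j=\pi^j_u(y^j(\rho))$. Since $\pi_u^j$ is increasing,

$$G(u,h)=\frac1k\sum_jV_v^j(y^j(\rho)).$$

Now let $h$ be arbitrary. For each $j$ there is a real $y^j$ such that, for all $\tau\in P_v^j$, we have $b_h^j\le\pi_u^j(\tau)$ exactly when $y^j\le\tau$. Thus $G(u,h)=\frac1k\sum_jV_v^j(y^j)$.

The two inequalities in (6) now show that $u$ is good. ∎

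### A.4 Proof of Lemma 4

**Colors.** Give each edge of $\Gamma_0$ each color $i\in[K]$ independently with probability $2/T$.

A fixed color misses a fixed path of length $T$ with probability at most $e^{-2}$. By Hoeffding's inequality, more than $K/2$ colors miss that path with probability at most $e^{-K/4}\le r^{-4T}$. There are at most $4r^{2T+1}$ such paths, so this happens for some path with probability less than $1/2$.

By Markov's inequality, the average number of colors per edge exceeds $4K/T$ with probability at most $1/2$. We can therefore fix a coloring in which every path of length $T$ carries at least $K/2$ colors, and the average edge carries at most $4K/T$. Both properties pass to covers.

**Records.** Let $E_1$ be the edge set of $\Gamma_1$. Define $\Gamma$ with fiber $\mathbb Z_2^{E_1}$, joining $(v,\omega)$ to $(v',\omega+\mathbf 1_e)$ over each edge $e=vv'$.

Let $z_i(u)$ be the pair consisting of $i$ and the component of $u$ after all edges carrying color $i$ are deleted from $\Gamma$. The endpoints of an edge can differ only in the colors of that edge. This proves the second claim.

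For the first claim, vertices in different components of $\Gamma$ differ in every record. So suppose $u=(v,\omega)$ and $h=(v',\omega')$ are connected and $\operatorname{dist}(u,h)>T$. Let $F\subseteq E_1$ be the support of $\omega+\omega'$.

The projection of any walk from $u$ to $h$ traverses exactly the edges of $F$ an odd number of times. In particular, the odd-degree vertices of $F$ are $v$ and $v'$, or there are none if $v=v'$.

Suppose $F$ contains no path of length $T$. Since the girth exceeds $T$, the set $F$ is a forest. By the degree condition, it is empty or a single path from $v$ to $v'$. Lifting that path gives $\operatorname{dist}(u,h)<T$, a contradiction.

So $F$ contains a path of length $T$ and carries at least $K/2$ colors. Every walk from $u$ to $h$ meets each of these colors, and the corresponding records differ. ∎

### A.5 Proof of Theorem 1

**Parameters.** Let $M\ge4$ be the largest even integer for which $K\le(6400\alpha)^{-q}$. It exists if $\alpha_0$ is small enough. Since $K=\Theta(M^3\ln M)$ and $M\le1/\alpha$, maximality gives

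$$M^3=\Omega\big(\alpha^{-q}/\ln(1/\alpha)\big).\tag{7}$$

Put $\beta=\kappa K^{-1/q}$. Since $K\ge M^3$ and $q\le3$,

$$200\alpha\le\beta\le\kappa/M.\tag{8}$$

Apply Lemma 3 with $\eta=\kappa/(128M)$, and then Lemma 4. Pull $b$, $\sigma$ and $s$ back to $\Gamma$. Projection does not increase distances and all fibers have equal size, so the conclusion of Lemma 3 holds on $\Gamma$.

**The problem.** Identify the set of all records with $[N]$, and apply Lemma 1. For a vertex $h$, let $a_h$ be $K^{-1/q}$ times the indicator vector of its $K$ records. Define

$$x_h=x(a_h,b_h),\qquad C=\operatorname{conv}\{x_h\},\qquad g_{uu'}=g_{\sigma_{uu'},s_{uu'}}.$$

Note that $g_{u'u}=-g_{uu'}$.

The set $Z$ consists of the records and the ordered edges. The losses are

$$\ell(w,z)=\tfrac23\operatorname{dist}(w,C)-\tfrac13f_z(w),\qquad\ell(w,(u,u'))=g_{uu'}(w).$$

They are convex and 1-Lipschitz, and they are linear on $C$. Let $\mathcal D_u$ be uniform on the records of $u$.

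**Accuracy forces nearby hypotheses.** Fix $w\in\mathcal H$ and put $\delta=\operatorname{dist}(w,C)$. Write a nearest point of $C$ as a convex combination $\sum_hp_hx_h$. Let $p$ be the total weight of the vertices $h$ with $\operatorname{dist}(u,h)>T$.

The functional $\frac1K\sum_if_{z_i(u)}$ has norm at most 1 and takes the value $\beta(1-d_H(u,h))$ at $x_h$. By Lemma 4, its value at $w$ is at most $\beta(1-p/2)+\delta$. Hence

$$L_{\mathcal D_u}(w)\ge-\frac\beta3+\frac{\beta p}6+\frac\delta3.$$

Since $L_{\mathcal D_u}(x_u)=-\beta/3$, we have $L^*_{\mathcal D_u}=-\beta/3$. The excess loss $e_u(w)=L_{\mathcal D_u}(w)-L^*_{\mathcal D_u}$ therefore satisfies

$$p\le6e_u(w)/\beta,\qquad\delta\le3e_u(w).\tag{9}$$

**Nearby hypotheses correlate with the tests.** Put $W_u=\frac1r\sum_{u'\sim u}g_{uu'}$. This functional has norm at most 1, and $W_u(x_h)=\kappa G(u,h)$. If $u$ is good, Lemma 3 and (9) give

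$$W_u(w)\ge\frac\kappa{64M}(5-6p)-\delta\ge\frac\kappa{64M}\Big(5-\frac{36e_u(w)}\beta\Big)-3e_u(w).$$

Let $A$ have error $\alpha$ and stability $\gamma$. Write $\mathbb E_u$ for expectation over $w=A(S)$ with $S\sim\mathcal D_u^n$. Then $\mathbb E_ue_u\le\alpha$.

By (8), we have $36\alpha/\beta\le1$ and $3\alpha\le\kappa/(64M)$. Thus $\mathbb E_uW_u\ge3\kappa/(64M)$ at good vertices. At all other vertices, $W_u\ge-1$ on $\mathcal H$. Averaging over vertices gives

$$\operatorname{avg}_u\,\mathbb E_uW_u\ge\frac{3\kappa}{64M}-2\eta=\frac\kappa{32M}.\tag{10}$$

**Stability bounds the correlation.** Couple samples from $\mathcal D_u^n$ and $\mathcal D_{u'}^n$ by using the same $n$ uniform indices from $[K]$. The samples differ in $n\,d_H(u,u')$ positions on average.

Since $g_{uu'}$ is one of the losses, replacing these positions one at a time gives

$$\mathbb E_ug_{uu'}-\mathbb E_{u'}g_{uu'}\le n\gamma\,d_H(u,u').$$

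By antisymmetry, regularity of $\Gamma$, and Lemma 4,

$$\operatorname{avg}_u\,\mathbb E_uW_u=\frac12\operatorname{avg}_{(u,u')}\big(\mathbb E_ug_{uu'}-\mathbb E_{u'}g_{uu'}\big)\le\frac{2n\gamma}T=\frac{8n\gamma}{M^3},\tag{11}$$

where the second average is over ordered edges.

Combining (10) and (11) gives $n\gamma\ge\kappa M^2/256$. The theorem follows from (7). ∎

### A.6 Proofs of the Corollaries

**Corollary 1.** Suppose $X$ is not superreflexive, and apply Theorem 1 with $q=2$ and $\mathcal H=B_X$.

The first hypothesis gives $C_0\alpha^{-p}\ge c\alpha^{-4/3}\ln^{-2/3}(1/\alpha)$, which fails as $\alpha\to0$. The second, with $\alpha=C_0n^{-\theta}$, gives $n^{1-\theta}=\Omega(n^{4\theta/3}\ln^{-2/3}n)$, which fails for $\theta>3/7$. The regret bound is Fact 1. ∎

**Corollary 2.** The upper bound follows from Fact 2 and symmetrization.

For the lower bound, apply Theorem 1 with $q=q_X$, $\mathcal H=C$, and

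$$\alpha=c'n^{-3/(2q+3)}(\ln n)^{-2/(2q+3)}.$$

If $c'$ is small and $n$ is large, then $n\alpha<c(\alpha^q\ln(1/\alpha))^{-2/3}$. No rule can then have both error and stability at most $\alpha$.

If $J$ is James's space, then $X=J^*$ is not reflexive, and $X^*=J^{**}$ has type 2 by local reflexivity. This gives the upper bound $O(n^{-1/2})$. The lower bound is the case $q=2$. ∎

**Corollary 3.** In a Hilbert space, use the rule of Section 2.4 with $n\ge\max\{8/\alpha^2,4/(\alpha\varepsilon)\}$. Answer $\pm2$ with probabilities $\frac12\pm\frac14g(A(S))$. Each probability is at least $1/4$ and changes by at most $\varepsilon/4$ when one item is replaced. The answer is therefore $\varepsilon$-private, and it has the required mean.

Conversely, take the linear problem of Theorem 1 with $q=2$. Under $\varepsilon$-privacy, the mean of a $[-2,2]$-valued output changes by at most $2(e^\varepsilon-1)\le4\varepsilon$ between neighboring inputs, as observed in [WFWJN15]. Every loss is an admissible query, so $A$ has stability $4\varepsilon$. Now apply Theorem 1. ∎

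### A.7 Proof of Lemma 5

Put $\lambda=\alpha/B$ and fix a Euclidean norm $|\cdot|$. The map

$$w\mapsto\arg\min_{w'\in\mathcal H}\Big(L_S(w')+\lambda\langle\Phi(w),w'\rangle+\tfrac12|w'-w|^2\Big)$$

is continuous. By Brouwer's theorem it has a fixed point, which we take as $A(S)$.

The quadratic term has zero gradient at the fixed point. By convexity, $w=A(S)$ therefore minimizes $L_S(\cdot)+\lambda\langle\Phi(w),\cdot\rangle$. Thus

$$L_S(w)-L_S(w')\le\lambda\langle\Phi(w),w'-w\rangle\le\alpha\qquad\text{for all }w'\in\mathcal H.$$

Now let $w'=A(S')$ for a neighboring sample $S'$. Add the first inequality to its counterpart for $S'$. This gives

$$\lambda\|w-w'\|^s\le(L_S-L_{S'})(w')-(L_S-L_{S'})(w)\le\frac2n\|w-w'\|,$$

and the stability bound follows. ∎

### A.8 Proof of Theorem 2

For $v\in\mathbb R^m$, let $F_v:[0,m]\to\mathbb R$ interpolate the partial sums of $v$ linearly, with $F_v(0)=0$. For $p\in\Delta_m$ define

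$$\langle\Psi(p),v\rangle=\int_0^mF_v\,F_p\,dF_p.$$

The map $\Psi$ is continuous, and $|\langle\Psi(p),v\rangle|\le\|v\|/2$.

Given $p,p'\in\Delta_m$, put $u=F_p-F_{p'}$ and $\bar F=(F_p+F_{p'})/2$. The function $u$ vanishes at both endpoints and has supremum norm $\|p-p'\|\le1$. Integration by parts gives

$$\langle\Psi(p)-\Psi(p'),p-p'\rangle=\int u\,d(u\bar F)=\frac12\int u^2\,d\bar F.\tag{12}$$

**The bound independent of $m$.** Since $|du|\le2\,d\bar F$, the right side of (12) is at least

$$\frac14\int u^2|du|\ge\frac16\|p-p'\|^3.$$

Lemma 5 applies to $\Phi=6\Psi$ with $s=3$ and $B=3$. It gives stability $\sqrt{6/(\alpha n)}$.

**The Tikhonov tradeoff.** Suppose first that $p$ and $p'$ have positive entries, and put $\bar p=(p+p')/2$. Integrate $d(u^2)$ from each endpoint to a maximum of $|u|$, and then apply Cauchy–Schwarz. This gives

$$\|p-p'\|^2\le\int|u|\,|du|\le\Big(\int u^2d\bar F\Big)^{1/2}\Big(\sum_i\frac{(p_i-p_i')^2}{\bar p_i}\Big)^{1/2}.$$

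The logarithmic mean is at most the arithmetic mean, so the last sum is at most $\langle\ln p-\ln p',p-p'\rangle$.

Put $a=\sqrt{\ln(2m)}$ and $\Phi_0(p)=a\Psi(p)+\frac1{2a}\ln p$. By (12) and the arithmetic–geometric mean inequality,

$$\langle\Phi_0(p)-\Phi_0(p'),p-p'\rangle\ge\|p-p'\|^2.$$

For general $p$, let $\tilde p$ be the average of $p$ and the uniform distribution, and put $\Phi(p)=2\Phi_0(\tilde p)$. This map is continuous on $\Delta_m$. Since $p-p'=2(\tilde p-\tilde p')$, it satisfies the same monotonicity inequality.

The entries of $\tilde p$ lie in $[1/(2m),1]$, so

$$\langle\Phi(p),p'-p\rangle\le a+\frac{\ln(2m)}a=2\sqrt{\ln(2m)}.$$

Lemma 5 with $s=2$ gives stability $4\sqrt{\ln(2m)}/(\alpha n)$. We use whichever of the two rules has the smaller bound.

**The range of a regularizer.** Consider the dyadic intervals within the first $2^{\lfloor\log_2m\rfloor}$ points. The uniform distribution on such an interval is the midpoint of the uniform distributions on its two halves, and those two are at distance 1. A 1-strongly convex function is therefore larger by at least $1/8$ on one of the halves. Descending through $\lfloor\log_2m\rfloor$ levels proves the claim. ∎
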